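# Robust Distinct Counting Is as Hard as Re-Identification: A Sharp Memory Threshold for Noisy Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of distinct objects behind a stream of noisy embeddings can be estimated in small memory when the objects form tight, well-separated clusters, while adversarial data require polynomial memory. Learned embeddings fall between these cases, because within-object and between-object distances overlap. We locate the transition when centers and noise are random. The governing quantity is the *re-identification rate* $\lambda_n$, which is essentially the best probability of picking a second view of a given object out of $n$ candidates. For every noise model, a constant-factor approximation with $p$ passes and $s$ bits requires $ps=\Omega(\lambda_n^{-1/3})$. For symmetric models and bounded multiplicities we prove a converse, so that polylogarithmic memory suffices if and only if $1/\lambda_n$ is polylogarithmic.

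For unit vectors at a fixed angle from uniformly random centers, we obtain a sharp threshold in the dimension. Above it, one pass and $O(\varepsilon^{-2}\log^3 n)$ bits give a $(1+\varepsilon)$-approximation for arbitrary multiplicities. Below it, even an $n^{\gamma}$-approximation requires $ps\ge n^{\gamma}$ for some $\gamma>0$. In an interval below the threshold, the optimal memory for bounded multiplicities is exactly $\lambda_n^{-1+o(1)}$.

## 1 Introduction

Counting distinct elements is one of the basic successes of streaming algorithms: logarithmic memory suffices for an accurate estimate [8, 14]. The classical algorithms need repeated elements to be equal, and this fails for sensor data. A camera at a waterhole may photograph one zebra on Monday and again on Friday, and an encoder will map the two photographs to different vectors. In a large herd, Monday's vector may even be closer to another animal than to Friday's. An ecologist who wants only a head count might hope that such confusions average out.

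Work on *robust* distinct counting has concentrated on two extremes. For general noisy data, Zhang [23] proved that a $1.1$-approximation requires $\Omega(\sqrt n)$ bits. For strongly clustered data, Tsikouras, Caramanis and Tzamos [20] showed that $O(\varepsilon^{-2})$ maxima of Gaussian projections suffice. Their MaxSketch assumes that each observation has inner product at least $1-\eta/2$ with its center, where $\eta=O(\varepsilon^2/\log^2 n)$, and that distinct centers have inner products $O(\varepsilon/\log n)$. They also report that MaxSketch works on face embeddings whose distance distributions overlap. This leaves a basic question:

*How good must an embedding be for robust distinct counting in small memory? In particular, can a sketch count objects that it could not recognize?*

### 1.1 A probabilistic model for overlapping clusters

An adversary decides how often each object appears and in what order. Each object then receives a random center, and each appearance is an independent noisy view of that center. No separation is assumed.

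We measure the quality of an embedding as is done in biometrics. A verification test decides whether two views show the same object. The rate $\lambda_n$ is the best true-accept rate at false-accept rate $1/n$.

### 1.2 Small memory sees only pairs

Some information about duplicates survives when $\lambda_n$ is tiny. On the sphere, the squared norm of the sum of the stream estimates the number of duplicate *pairs* without identifying any of them. Our lower bound therefore uses streams with the same pair statistics.

Split the stream into three blocks. In one world, duplicated objects appear in exactly two blocks. In the other, they appear in all three, and extra singletons restore the length. Any two blocks have the same joint distribution in both worlds, but the distinct counts differ. We show that distinguishing the worlds requires the memory to react to two views of one object, and that $\lambda_n$ limits how often this can happen.

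### 1.3 Theoretical guarantees

**Informal Theorems 4.5 and 4.6.** In every noise model, constant-factor counting requires $ps=\Omega(\lambda_n^{-1/3})$. In symmetric models with bounded multiplicities, storing $\lambda_n^{-O(1)}$ views suffices, provided $1/\lambda_n$ is at most a small power of $n$.

**Informal Theorems 4.8 and 4.9.** Let the views be random unit vectors at inner product $1-\eta/2$ from uniform centers in $\mathbb R^d$, with $\eta$ constant. The memory needed changes from polynomial to polylogarithmic at
$$
d_\star=\frac{2\log n}{-\log\bigl(1-(1-\eta/2)^4\bigr)} .
$$
Just below $d_\star$, the optimal memory for bounded multiplicities is $\lambda_n^{-1+o(1)}$, an explicit power of $n$.

The dimension $d_\star$ is the one at which two views share $\log n$ nats of information. For comparison, $n$ random centers meet the separation condition of [20] only when $d=\Omega(\varepsilon^{-2}\log^3 n)$.

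### 1.4 Contributions

- **A lower bound for every noise model.** It applies to arbitrary randomized multi-pass algorithms and to large approximation factors.
- **An equivalence between counting and re-identification**, for symmetric models and bounded multiplicities.
- **A sharp threshold and an exact memory exponent** for the random version of the geometry in [20].

### 1.5 Related Work

**Distinct counting under near-duplicates.** The problem was introduced in [5, 6] and extended to general metrics in [23]. Liu and Zhang study frequency moments under adversarial mismatches [16] and statistics of arbitrary similarity graphs [17]. The polynomial lower bounds in this line choose the similarity structure adversarially. They do not say whether a given noise distribution is hard.

The algorithm of Chakraborty, Vinodchandran and Meel [4] uses only equality tests. It therefore stores $O(\varepsilon^{-2}\log n)$ points whenever a distance threshold identifies duplicates without error, as it does for well-shaped data [23] and under the assumptions of [20]. Our upper bound above $d_\star$ is their algorithm with a noisy test. The main work here is the lower bound, which shows that no algorithm has a better threshold.

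**Identification and record linkage.** The condition that mutual information exceed $\log n$ is known as identification capacity [22], and it also governs database alignment [7]. Correlation between two databases can be detected without aligning them [13], by the sum statistic that we use for pairs. Simulations in [12] suggest that population size can sometimes be estimated when linkage fails. These works do not restrict memory.

**Techniques.** Poissonization and moment matching are standard in sample lower bounds for support size [19, 21]. We combine them with a Lindeberg-type interpolation and the cut-and-paste identity of [2]. Lemma 4.1 is a Poisson analogue of the entropic level-one inequality [11]. Multi-pass lower bounds for planted structures appear in [3, 9]. In our problem both hypotheses contain detectable planted structure, whose effect must cancel. Our converse uses suffix sampling [1] and an alternating sum in the manner of Goodman [10].

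## 2 Problem Setting

Logarithms are natural.

**Definition 2.1 (Noise model).** A noise model consists of a random center and views $X_0,X_1,\dots$ that are i.i.d. given the center, with values in a standard Borel space $\mathcal X$. We write $\pi$ for the law of one view. We assume that two views of one object, called *siblings*, have a joint density $L(x,y)=L(y,x)$ with respect to $\pi\otimes\pi$.

The model is *symmetric* if $\mathcal X$ is a compact metric space on which a compact group acts continuously and transitively, preserving the joint law of the views. Examples include uniform centers with rotation-invariant noise on a sphere, or with independent bit flips on a cube.

A *pattern* is a sequence of labels $o_1,\dots,o_{n'}$ with $n'\le n$, and $k$ is its number of distinct labels. Each label receives an independent center, and the stream item $x_i$ is a fresh view of object $o_i$. A pattern is *$B$-bounded* if $n'\ge n/4$ and no label occurs more than $B$ times.

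An *$A$-approximation* sees only the views and outputs $\hat k\in[k,Ak]$ with probability at least $2/3$, for every pattern. It makes $p$ passes and keeps $s\ge1$ bits between items, including any counters. It may depend arbitrarily on $n$ and on the model, and it has free access to randomness.

**Definition 2.2 (Re-identification rate).**
$$
\lambda_n=\operatorname*{ess\,sup}_{x}\ \sup\Bigl\{\int f(y)L(x,y)\,\pi(dy)\ :\ 0\le f\le 1,\ \int f\,d\pi\le \frac1n\Bigr\}.
$$

Thus $1/n\le\lambda_n\le1$. For the most favorable $x$, the best probability of finding its sibling among $n-1$ independent impostors lies in $[\lambda_n/e,\lambda_n]$. Indeed, a test rejects all the impostors with probability at least $1/e$. Conversely, a selection rule becomes a test if we simulate the impostors.

**Definition 2.3 (Spherical model).** Fix $\eta\in(0,2)$. The center $c$ is uniform on $\mathbb S^{d-1}$, and a view is uniform on $\{x\in\mathbb S^{d-1}:\langle x,c\rangle=1-\eta/2\}$. Put
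$$
r=(1-\eta/2)^2,\qquad \phi(y)=-\tfrac12\log(1-y^2),\qquad \chi(y)=\phi\Bigl(\frac{y-r}{1-r}\Bigr),
$$
so that $d_\star=\log n/\phi(r)$. We take $d=(\beta+o(1))d_\star$ for a fixed $\beta>0$, and define $t\in(0,1)$ by $\phi(t)=\phi(r)/\beta$. For $\beta<1$ set
$$
\mathcal E=\chi(t)/\phi(t)>0 .
$$

Siblings typically have inner product $r$, while the nearest of $n$ impostors has inner product about $t$. We have $t<r$ exactly when $\beta>1$. For $\beta<1$, Lemma A.1 gives $\lambda_n=n^{-\mathcal E+o(1)}$.

## 3 Three Sketches

Each sketch will estimate $k$ within a factor $1\pm\varepsilon/3$. Dividing by $1-\varepsilon/3$ then gives a $(1+\varepsilon)$-approximation. Uniform positions are chosen by independent reservoir samplers.

**Definition 3.1 (Decoy sketch).** This sketch is for symmetric models and $B$-bounded patterns. Let $f(x,\cdot)$ be an optimal test in Definition 2.2, chosen so that $f$ is invariant under the group. An *anchor* $x$ accepts a view $y$ with probability $f(x,y)$, using fresh coins. Put $\theta_j=\mathbb E\prod_{l=1}^jf(X_0,X_l)$, with $\theta_0=1$.

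A *trial* picks a uniform position $i$. Its anchors are $y_0=x_i$ and independent decoys $y_1,\dots,y_{B-1}\sim\pi$. It counts the number $Z_h$ of views after position $i$ accepted by $y_h$, and returns
$$
Y=\sum_{j=0}^{B-1}\frac{(-1)^j}{\theta_j}\,[z^j]\Bigl((1+z)^{Z_0}\sum_{g=0}^{B-1}\prod_{h=1}^{g}\bigl(1-(1+z)^{Z_h}\bigr)\Bigr),
$$
where $[z^j]$ extracts a coefficient. The estimate is $n'$ times the average of $Y$ over the trials.

The decoys cancel false accepts, and the alternating sum corrects for missed siblings.

**Definition 3.2 (Last-occurrence sketch, after [4]).** This sketch is for the spherical model with $\beta>1$. Fix $u\in(\max(t,2r-1),r)$, and say that two views *match* if their inner product is at least $u$. Give position $i$ an independent level $g_i$ with $\Pr[g_i\ge l]=2^{-l}$. Start with $l=0$ and an empty buffer of capacity $K$. On reading $x_i$:

1. Delete the stored views that match $x_i$.
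2. Store $x_i$ if $g_i\ge l$.
3. While the buffer is over capacity, increase $l$ and delete the views of level below $l$.

The estimate is $2^l$ times the final buffer size.

**Definition 3.3 (Triangle sketch).** This sketch is for the spherical model with $\beta$ slightly below $1$. Let $y_\pm=r\pm\zeta$ for a small constant $\zeta$, with $t<y_+$. Three positions form a *triangle* if their pairwise inner products lie in $[y_-,y_+]$. A *partner* of $i$ is a position $j>i$ with $\langle x_i,x_j\rangle\in[t,y_+]$. It is *confirmed* if some $l>j$ forms a triangle with $i$ and $j$.

Let $\kappa=\Pr[\langle X_0,X_1\rangle\in[t,y_+]]$. Sample $\lceil\kappa^{-1}\log n\rceil$ positions and store their views and their partners' views. Let $\bar Y$ be their average number of confirmed partners. The estimate is
$$
n'-\frac{\|\sum_i x_i\|^2-n'}{2r}+\frac{n'\bar Y}{\kappa}.
$$

## 4 Theoretical Guarantees

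The lower bound has three steps: (i) bound the effect of one or two added views on a communication transcript, (ii) show that an added object acts almost entirely through its single views and pairs of views, and (iii) interpolate between streams for which these effects cancel. All proofs are in Appendix A.

### 4.1 The effect of one or two views

There are $m\ge3$ players. Player $i$ holds a Poisson process $\Pi_i$ of intensity $M\pi$, and these processes are independent. The players run a deterministic blackboard protocol of $b\ge1$ bits. Let $V_0,\dots,V_b=V$ be the path in the protocol tree, and let $P(\omega)$ be the probability of reaching node $\omega$.

The inputs reaching $\omega$ form a rectangle $\prod_i\mathcal R_i(\omega)$. For $P(\omega)>0$ define
$$
\ell_i(\omega,x)=\frac{\Pr[\Pi_i+\delta_x\in \mathcal R_i(\omega)]}{\Pr[\Pi_i\in \mathcal R_i(\omega)]},\qquad
a_i=\ell_i-1,\qquad w_i=\bigl(\sqrt{\ell_i}-1\bigr)^2,
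$$
and let $\bar a_i=a_i\mathbf 1\{|a_i|\le1/m\}$. Giving an extra view $x_i$ to each player $i\in S$ multiplies the probability of $\omega$ by $\prod_{i\in S}\ell_i(\omega,x_i)$.

Let $X_1,\dots,X_m$ be siblings, independent of the processes. When arguments are omitted, a function with index $i$ is evaluated at $(V,X_i)$. Taking maxima over distinct indices, put
$$
W=\max_{i,j}\mathbb E[w_iw_j],\qquad U=\max_{i,j,l}\mathbb E|\bar a_i\bar a_j\bar a_l|,\qquad J(\omega)=\log\frac1{P(\omega)} .
$$

**Lemma 4.1 (One view).** For every leaf $\omega$ with $P(\omega)>0$,
$$
\int w_i(\omega,x)\,\pi(dx)\le J(\omega)/M .
$$
Moreover, $\mathbb EJ(V)\le b$ and $\mathbb EJ(V)^2\le5b^2$.

**Lemma 4.2 (Two views).** Let $H\subseteq\mathcal X^2$ be symmetric, with $\Pr[(X_1,X_2)\in H\mid X_1]\le\delta$ almost surely. Then for $i\ne j$,
$$
\mathbb E\bigl[w_iw_j\mathbf 1_H(X_i,X_j)\bigr]\le16\,\delta b/M .
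$$

### 4.2 The effect of a whole object

**Lemma 4.3 (Second-order expansion).** For $S\subseteq[m]$ let
$$
R_S=\prod_{i\in S}\ell_i-1-\sum_{i\in S}a_i-\sum_{\{i,j\}\subseteq S}a_ia_j .
$$
Then $\mathbb E|R_S|\le Cm^8(W+U)$ for an absolute constant $C$.

### 4.3 Separating different numbers of objects

**Lemma 4.4 (Interpolation).** Consider either of the following settings:

1. $A\ge1$, $q=h=\lceil3A\rceil$ and $m=q^2$, with all patterns allowed;
2. $A=1.1$, $q=2$, $h=1$ and $m=3$, with only $3$-bounded patterns allowed.

Put $M=n/(2m(h+2))$. There are absolute constants $c,M_0>0$ with the following property. If $M\ge M_0$ and a $p$-pass $A$-approximation uses $s$ bits, then some protocol with $b=mps$ satisfies $M(W+U)\ge cm^{-10}$.

### 4.4 Main theorems

**Theorem 4.5 (Counting requires re-identification).** There is an absolute constant $c>0$ such that, for every noise model, every $n$ and every $A\ge1$, every $p$-pass $A$-approximation using $s$ bits satisfies
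$$
ps\ \ge\ c\,A^{-17}\lambda_n^{-1/3}.
$$
For $A=1.1$ this holds even if correctness is required only on $3$-bounded patterns.

**Theorem 4.6 (Re-identification suffices).** Fix $B\ge3$ and $\varepsilon\in(0,1/10]$, and let $n$ be sufficiently large. In every symmetric model with $\lambda_n\ge n^{-1/(3B)}$, the decoy sketch gives a one-pass $(1+\varepsilon)$-approximation on $B$-bounded patterns. It stores $O_{B,\varepsilon}(\lambda_n^{-2B})$ views and counters.

The two theorems immediately give a characterization.

**Corollary 4.7 (Equivalence).** Fix $B$ and $\varepsilon$ as above. Consider symmetric models, one for each $n$, whose views occupy $\operatorname{polylog}n$ bits. For $(1+\varepsilon)$-approximation on $B$-bounded patterns, the following are equivalent:

1. $\lambda_n\ge1/\operatorname{polylog}n$;
2. one pass and $\operatorname{polylog}n$ bits suffice;
3. $\operatorname{polylog}n$ passes and $\operatorname{polylog}n$ bits suffice.

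### 4.5 The threshold and the exponent on the sphere

Constants in this subsection may depend on $\eta$ and $\beta$.

**Theorem 4.8 (Sharp threshold).** In the spherical model, with all patterns allowed, the following hold for large $n$.

1. If $\beta>1$, then for every fixed $\varepsilon\in(0,1)$ there is a one-pass $(1+\varepsilon)$-approximation. It stores $O(\varepsilon^{-2}\log n)$ views in $O(\varepsilon^{-2}\log^3n)$ bits and succeeds with probability $1-o(1)$.
2. If $\beta<1$ and $\gamma=\mathcal E/60$, then every $n^\gamma$-approximation has $ps\ge n^\gamma$.

Part 1 tolerates substantial overlap. For $1<\beta<2$, a stream of $n$ distinct objects has, in expectation, $n^{2-\beta+o(1)}$ pairs that are closer than typical siblings.

**Theorem 4.9 (Exact exponent).** For every $\eta$ there is $\beta_0<1$ with the following property. Fix $\beta\in(\beta_0,1)$, $B\ge3$ and $\varepsilon\in(0,1/10]$. On $B$-bounded patterns, the triangle sketch gives a one-pass $(1+\varepsilon)$-approximation with $n^{\mathcal E+o(1)}$ bits. Every $(1+\varepsilon)$-approximation on these patterns has
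$$
ps\ge n^{\mathcal E-o(1)} .
$$

In this interval the data still determine the count, so the obstruction is memory alone. The optimal memory is the reciprocal of the re-identification rate, up to a factor $n^{o(1)}$.

## 5 Limitations

We assume random centers, random noise and a known model. MaxSketch allows adversarial perturbations within its narrower range, and it is order-invariant, which our sketches are not.

Our hard instances control both the multiplicities and the order. If all multiplicities are nearly equal, the number of duplicate pairs already determines $k$ approximately. The face streams in [20] sample identities uniformly, so those experiments do not conflict with our lower bound.

Theorems 4.6 and 4.9 require bounded multiplicities, and the exact exponent is proved only near the threshold. In asymmetric models, $\lambda_n$ reflects the most recognizable view, so Theorem 4.5 can be weak. We report no experiments.

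## 6 Conclusion

Without assumptions on multiplicities and order, a small-memory algorithm can count objects only if their views can be re-identified with non-negligible probability. On the sphere this gives the exact critical dimension, together with the memory exponent in an interval below it.

Two questions remain. The first is to determine the exponent far below the threshold. The second is whether the same threshold holds for streams in uniformly random order.

## A Proofs

### A.1 Preliminaries and technical lemmas

We use the Mecke formula and the Laplace functional [15]. For a Poisson process $\Pi$ of intensity $M\pi$, a bounded function $f$ and an event $\mathcal R$, write $\Pi(f)=\sum_{x\in\Pi}f(x)$. Then
$$
\mathbb E\bigl[\Pi(f)\mathbf 1_{\Pi\in\mathcal R}\bigr]=M\!\int\! f(x)\Pr[\Pi+\delta_x\in\mathcal R]\,\pi(dx),\qquad
\mathbb Ee^{\Pi(f)}=e^{M\int(e^f-1)d\pi}.
$$
By the first identity, a node of probability zero still has probability zero after views are added, for almost every choice of the views. We discard such nodes and the exceptional views. The identity also shows that, given $V=\omega$, the process $\Pi_i$ has intensity $M\ell_i(\omega,\cdot)\pi$.

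**Proof of Lemma 4.1.** Write $\ell=\ell_i(\omega,\cdot)$, which is bounded. Since $\Pr[\Pi_i\in\mathcal R_i(\omega)]\ge P(\omega)$, Jensen's inequality gives
$$
M\!\int\! f\ell\,d\pi=\mathbb E[\Pi_i(f)\mid\mathcal R_i(\omega)]\le\log\mathbb E[e^{\Pi_i(f)}\mid\mathcal R_i(\omega)]\le J(\omega)+M\!\int\!(e^f-1)\,d\pi .
$$
Take $f=\log(\ell+\epsilon)$ and let $\epsilon\downarrow0$. This yields $M\int(\ell\log\ell-\ell+1)\,d\pi\le J(\omega)$. The integrand is at least $(\sqrt\ell-1)^2$, because $\ell\log\ell\ge2(\ell-\sqrt\ell)$.

There are at most $2^b$ leaves. Hence the entropy $\mathbb EJ(V)$ is at most $b$, and $\Pr[J(V)>b+y]\le e^{-y}$ for $y\ge0$. The latter gives $\mathbb EJ(V)^2\le b^2+2b+2\le5b^2$. ∎

**Proof of Lemma 4.2.** Fix $x,y$ and put $f=\sqrt{\ell_i(V,x)}$ and $g=\sqrt{\ell_j(V,y)}$. Each of $f^2$, $g^2$ and $f^2g^2$ is a likelihood ratio and has mean one. Therefore
$$
\|fg-1\|_2^2=2-2\,\mathbb Efg=\|f-g\|_2^2,
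$$
which is the cut-and-paste identity. Since $(f-1)(g-1)=(fg-1)-(f-1)-(g-1)$, we get $\|(f-1)(g-1)\|_2\le2\|f-1\|_2+2\|g-1\|_2$. Thus
$$
\mathbb E[w_i(V,x)w_j(V,y)]\le8\,\mathbb Ew_i(V,x)+8\,\mathbb Ew_j(V,y).
$$
Integrate over $H$ against the law of a sibling pair. By the hypothesis on $H$ and Lemma 4.1, each term on the right contributes at most $8\delta b/M$. ∎

**Proof of Lemma 4.3.** Call $i\in S$ *large* if $|a_i|>1/m$. We have $a_i^2=w_i(1+\sqrt{\ell_i})^2\le4w_i(1+|a_i|)$. As $m\ge3$, it follows that
$$
\bar a_i^2\le6w_i,\qquad\text{and}\qquad 1+|a_i|\le4(m+1)^2w_i\le8m^2w_i\ \text{ if $i$ is large.}\tag{1}
$$

*At most one large index.* The remainder $R_S$ is the sum of $\prod_{i\in T}a_i$ over $T\subseteq S$ with $|T|\ge3$. In each $T$ choose a triple, including the large index if $T$ contains it. Summing over the remaining factors gives
$$
|R_S|\le(1+1/m)^m\sum_{\{i,j,l\}\subseteq S}|a_ia_ja_l| .
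$$
A triple without a large index contributes $|\bar a_i\bar a_j\bar a_l|$. If $i$ is large, (1) gives $|a_ia_ja_l|\le24m^2w_i(w_j+w_l)$. So this case contributes $O(m^5W+m^3U)$ to $\mathbb E|R_S|$.

*At least two large indices.* The expansion subtracted from $\prod\ell_i$ has at most $m^2$ terms. Each is bounded by $(1+|a_i|)(1+|a_j|)\le64m^4w_iw_j$, where $i,j$ have the two largest values of $|a_i|$. These terms contribute $O(m^8W)$.

It remains to bound the product. Fix the views $X_i$ and follow the path $V_0,\dots,V_b$. At each step only the speaker's $\ell_i$ changes, and its conditional mean is preserved. So $\prod_{i\in S}\ell_i$ is a martingale. Since $(\sqrt\ell-1)^2$ is convex and nonnegative, each $w_iw_j$ with $i\neq j$ is a submartingale.

Let $\sigma$ be the first time at which at least two indices are large. Initially none is large, so exactly two are large at time $\sigma$. At that time $\prod_{i\in S}\ell_i\le64e\,m^4\sum_{i<j}w_iw_j$ by (1). Applying optional stopping to both sides gives
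$$
\mathbb E\Bigl[\mathbf 1_{\sigma\le b}\prod_{i\in S}\ell_i(V,X_i)\Bigr]
=\mathbb E\Bigl[\mathbf 1_{\sigma\le b}\prod_{i\in S}\ell_i(V_\sigma,X_i)\Bigr]
\le64e\,m^4\sum_{i<j}\mathbb E[w_iw_j]=O(m^6W).
$$
If two indices are large at the leaf, then $\sigma\le b$. This completes the proof. ∎

**Proof of Lemma 4.4.**

*Step 1: Two weightings with the same pairs.* We define weights on subsets of $[m]$.

- The weighting $\mu_0$ spreads total weight $m(m-1)/(q(q-1))$ uniformly over the subsets of size $q$.
- The weighting $\mu_1$ gives weight $1$ to $[m]$ and weight $h$ to each singleton.

Under both, the sets containing a given pair have total weight $1$, and those containing a given element have total weight $(m-1)/(q-1)=h+1$. The two total weights sum to at most $m^2$.

For $\tau\in[0,1]$ let $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. For each $S$, independently create $\mathrm{Poisson}(M\mu_\tau(S))$ objects, each giving one view to every player in $S$. Also give each player $\mathrm{Poisson}(M)$ further singleton objects, whose views form $\Pi_i$. Each player shuffles its views uniformly, and the $m$ blocks are concatenated. The result is a stream from the noise model with a random pattern. We extend the algorithm arbitrarily to streams longer than $n$.

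*Step 2: The endpoints are distinguished.* The length has mean $n/2$ and variance at most $mn/2$. The count $k$ is Poisson with some mean $k_\tau\ge M$. In setting 1, $k_0=(2q^2+q)M$ and $k_1=(q^3+q^2+1)M$. In setting 2, $k_0=6M$ and $k_1=7M$. In both, $k_1\ge1.06Ak_0$.

Choose $M_0$ large. By Chebyshev's inequality, with probability at least $0.99$ the length lies in $[n/4,n]$ and $k$ is within $2\%$ of its mean. Let $g(\tau)=\Pr_\tau[\hat k>1.03Ak_0]$. Then $g(1)-g(0)\ge1/4$.

*Step 3: The derivative.* Let $g_S(\tau)$ be the same probability with one extra object of type $S$. Differentiating the Poisson probabilities gives
$$
g'(\tau)=M\sum_S(\mu_1-\mu_0)(S)\,\bigl(g_S(\tau)-g(\tau)\bigr).
$$
Condition on the algorithm's randomness and on all views other than the $\Pi_i$ and those of the extra object. Also fix, for each player and each possible block size, the permutation that it applies to its sorted block. Passing the memory state from player to player is now a deterministic protocol on $\Pi_1,\dots,\Pi_m$ with $b=mps$ bits.

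The conditional value of $g_S-g$ is
$$
\mathbb E\Bigl[\mathbf 1\{\hat k(V)>1.03Ak_0\}\Bigl(\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}a_ia_j+R_S\Bigr)\Bigr].
$$
By Step 1, the linear and quadratic terms cancel in the sum over $S$. Lemma 4.3 therefore gives $|g'(\tau)|\le Cm^{10}M\sup(W+U)$, where the supremum is over $b$-bit protocols. Integrate over $\tau$ and apply Step 2. ∎

### A.2 Proof of Theorem 4.5

Write $\lambda=\lambda_n$ and use the parameters of Lemma 4.4. Then $m\le16A^2$ and $n/M\le2m^2$. If $M<M_0$, then $\lambda^{-1}\le n=O(A^4)$ and the bound is trivial. Otherwise take the protocol supplied by the lemma.

Let $H=\{L>\lambda n\}$, with sections $H_x$. For almost every $x$ we have $\pi(H_x)<1/n$. Otherwise the admissible test $\mathbf 1_{H_x}/(n\pi(H_x))$ would accept a sibling with probability greater than $\lambda$. Hence $\mathbf 1_{H_x}$ is itself admissible, and Lemma 4.2 applies with $\delta=\lambda$. Outside $H$ we use $L\le\lambda n$ and Lemma 4.1. Together these give
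$$
W\le\frac{16\lambda b}{M}+\lambda n\,\frac{5b^2}{M^2},\qquad\text{so}\qquad MW=O(m^2\lambda b^2).
$$
By Cauchy–Schwarz, (1) and Lemma 4.1,
$$
U\le\sqrt{6b/M}\ \max_{j\ne l}\sqrt{\mathbb E[\bar a_j^2\bar a_l^2]}.\tag{2}
$$
Since $\mathbb E[\bar a_j^2\bar a_l^2]\le36W$, we get $MU=O(m\sqrt{\lambda b^3})$.

Lemma 4.4 now forces $\lambda b^3=\Omega(m^{-22})$. As $b=mps$, this means $ps=\Omega(m^{-25/3}\lambda^{-1/3})$, and $m^{25/3}=O(A^{17})$. ∎

### A.3 Proof of Theorem 4.6

Constants here depend only on $B$, and $\lambda=\lambda_n$. By averaging over the group we may take $L$ invariant. The Neyman–Pearson lemma then gives an invariant optimal test with $\int f(x,y)\,\pi(dy)=1/n$ for all $x$. Transitivity gives $\int f(x,y)\,\pi(dx)=1/n$ for all $y$.

Conditioning on the center and on $X_0$, Jensen's inequality gives $\theta_j\ge\lambda^j$. Consequently
$$
|Y|\le C\lambda^{-B}\Bigl(1+\sum_hZ_h\Bigr)^B.\tag{3}
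$$

**Step 1: An ideal trial.** Fix $i$, and let $m_i\le B-1$ be its number of later siblings. In an *ideal* trial, each anchor sees its own independent copy of the suffix with object $o_i$ removed. The anchor $y_0$ also sees its actual later siblings, of which it accepts some number $T$.

By symmetry, the number accepted from a copy has a law that does not depend on the anchor. These $B$ numbers are therefore i.i.d. and independent of $T$. Let $\Psi(z)=\mathbb E(1+z)^Z$ for one such number $Z$. The polynomial in Definition 3.1 has expectation
$$
\mathbb E(1+z)^T\cdot\Psi\sum_{g=0}^{B-1}(1-\Psi)^g=\mathbb E(1+z)^T\cdot\bigl(1-(1-\Psi)^B\bigr).
$$
Since $\Psi(0)=1$, the last factor equals $1$ modulo $z^B$. Also $[z^j]\,\mathbb E(1+z)^T=\binom{m_i}{j}\theta_j$. Hence
$$
\mathbb E[Y\mid i]=\sum_j(-1)^j\binom{m_i}j=\mathbf 1\{m_i=0\}.
$$
An ideal trial at a uniform position thus has mean $k/n'$.

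**Step 2: Real trials are nearly ideal.** We claim that the counts of two real trials are within total variation distance $O(1/n)$ of those of two independent ideal trials. The two positions have the same label with probability $O(1/n)$, so fix positions with different labels. The $2B$ anchors are then i.i.d. from $\pi$.

Consider the two objects that supply anchors. In either experiment, the probability that one of their views is accepted by an anchor not taken from that object is $O(1/n)$.

Given the anchors, the remaining objects contribute independent count vectors. Fix one such object. Let $\alpha_h\le B/n$ be the conditional probability that anchor $h$ accepts one of its views, and let $\alpha_{hh'}$ be the probability that both $h$ and $h'$ do in the real experiment. The anchors are independent of each other and of the object, so $\mathbb E\alpha_{hh'}\le B^2/n^2$.

The object's real and ideal count vectors have the same marginals. Each has at most one nonzero coordinate, except with probability at most $\sum_{h\ne h'}(\alpha_{hh'}+\alpha_h\alpha_{h'})$. Their total variation distance is therefore at most a constant times this sum, whose mean is $O(n^{-2})$. Summing over objects proves the claim.

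**Step 3: Averaging.** Given the anchors, each count is at most $2B$ plus a sum of independent $[0,B]$-valued variables of total mean at most $1$. Thus $\mathbb Ee^{Z_h}=O(1)$ in both experiments, and (3) gives $\mathbb EY^2=O(\lambda^{-2B})$.

Truncate the counts at a large multiple of $\log n$ and apply Step 2. For two trials $Y,Y'$, the expectations of $Y$ and $YY'$ differ from their ideal values by $O(\lambda^{-2B}n^{-1}\log^{2B}n)=o(1)$. The average of $N$ trials therefore estimates $k/n'$ with mean squared error $O(\lambda^{-2B}/N)+o(1)$. Since $k/n'\ge1/B$, taking $N=C\varepsilon^{-2}\lambda^{-2B}$ suffices. ∎

### A.4 Proof of Theorem 4.8

In the spherical model, $n=e^{d\phi(t)+o(d)}$.

**Lemma A.1 (Spherical estimates).**

1. For fixed $y\in(0,1)$, a cap $\{x':\langle x,x'\rangle\ge y\}$ has measure $e^{-d\phi(y)+o(d)}$.
2. The variable $\langle X_0,X_1\rangle$ is independent of the pair consisting of $X_0$ and the center. Its upper tail at a fixed $y\in(r,1)$ is $e^{-d\chi(y)+o(d)}$, as is its lower tail at a fixed $y\in(2r-1,r)$.
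3. As a function of $y=\langle x,x'\rangle$, the density $L$ vanishes for $y\le2r-1$. Otherwise $L=\Theta(1)\,e^{\phi(y)+(d-4)\Lambda(y)}$, where
$$
\Lambda(y)=\phi(y)-\chi(y)=\tfrac12\log\frac{1-2r/(1+y)}{(1-r)^2}
$$
is increasing and concave.
4. If $\beta<1$, then $L\le n^{1-\mathcal E+o(1)}$ for $y\le t$, and $\lambda_n=n^{-\mathcal E+o(1)}$.

*Proof.* A coordinate of a uniform point of $\mathbb S^{d-1}$ has density $c_de^{-(d-3)\phi(y)}$ with $c_d=\Theta(\sqrt d)$. Write $X_i=\sqrt r\,c+\sqrt{1-r}\,\xi_i$, with $\xi_i$ uniform on the unit sphere of $c^\perp$. Then $\langle X_0,X_1\rangle=r+(1-r)\langle\xi_0,\xi_1\rangle$. Given $c$ and $X_0$, this has density $c_{d-1}(1-r)^{-1}e^{-(d-4)\chi(y)}$. Parts 1–3 follow.

Monotonicity of $\Lambda$ gives the bound on $L$ in part 4. Splitting any admissible test at $y=t$ then gives $\lambda_n\le n^{-\mathcal E+o(1)}$. For the reverse inequality, use the indicator of the cap at $t$, scaled by a factor $n^{-o(1)}$. ∎

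Part 2 of the theorem follows from Theorem 4.5 and Lemma A.1, since $\mathcal E/3-17\gamma=3\gamma$. For part 1, run the last-occurrence sketch with $K=C\varepsilon^{-2}\log n$.

**Step 1: Survivors approximate the count.** By Lemma A.1, there is $\delta>0$ such that an impostor matches a given view with probability at most $n^{-1-\delta}$. We may choose $\delta$ so that, given the view and its center, later siblings independently fail to match it with probability at most $n^{-\delta}$ each.

Let $\mathcal A_j$ be the set of positions $i\le j$ matched by no position in $(i,j]$. A last occurrence is missing from $\mathcal A_{n'}$ with probability at most $n^{-\delta}$. A position with $h\ge1$ later siblings belongs to $\mathcal A_{n'}$ with probability at most $n^{-\delta h}$. Each object has at most one such position for each $h$, so
$$
\mathbb E\bigl||\mathcal A_{n'}|-k\bigr|=O(kn^{-\delta}).
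$$
Put $h_0=\lceil2/\delta\rceil$. With probability at least $1-1/n$, no position survives its next $h_0$ siblings. In that case $|\mathcal A_j|\le h_0k$ for all $j$.

**Step 2: Sampling the survivors.** Fix a stream with $|\mathcal A_{n'}|=(1+o(1))k$ and $\max_j|\mathcal A_j|\le h_0k$. After step $j$ the buffer is $\{i\in\mathcal A_j:g_i\ge l\}$. Let $l^*\ge0$ be the least integer with $2^{-l^*}h_0k\le K/2$. By Chernoff's bound, the level never exceeds $l^*$, except with probability $ne^{-K/6}$.

Level $0$ returns $|\mathcal A_{n'}|$ exactly. For $1\le l\le l^*$, the number of final survivors of level at least $l$ is binomial with mean at least $2^{l^*-l}K/(8h_0)$. By Chernoff's bound and a union bound, all these levels have relative error at most $\varepsilon/4$ with probability $1-o(1)$.

**Step 3: Precision.** Store $O(\log n)$ bits per coordinate, so that inner products are correct to within $n^{-3}$. Every inner product between two stream items has density $O(\sqrt d)$. With probability $1-o(1)$, rounding therefore changes none of the at most $n^2$ comparisons. Each stored view takes $O(\log^2n)$ bits. ∎

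### A.5 Proof of Theorem 4.9: upper bound

Let $F$ be the number of sibling pairs $i<j$. Let $G$ be the number of these pairs whose label occurs again after $j$. An object of multiplicity $h$ contributes $\binom h2$ to $F$ and $\binom{h-1}2$ to $G$. Hence
$$
k=n'-F+G .
$$
As $k\ge n/(4B)$, it suffices to estimate $F$ and $G$ with error $o(n)$ in probability.

**Step 1: Pairs.** The quantity $(\|\sum x_i\|^2-n')/2=\sum_{i<j}\langle x_i,x_j\rangle$ has mean $rF$. Its within-object part has variance $O(n)$. The contributions of different pairs of objects are uncorrelated, each with mean zero and variance at most $B^4/d$. The total variance is $O(n+n^2/d)=o(n^2)$.

**Step 2: Triangles are reliable.** Put $y^*=y_-\sqrt{2/(1+y_+)}$. At $\zeta=0$ we have $r<y^*<1$. So we may fix $\zeta\in(0,\min(r,1-r))$ and $\gamma>0$, depending only on $r$, such that
$$
\phi(y_-)+\phi(y^*)-2\phi(y_+)>\gamma,\qquad \chi(y_+)>\gamma .
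$$
The first inequality implies $\phi(y^*)-\phi(y_+)>\gamma$. Take $\beta_0$ close enough to $1$ that $t<y_+$, $\chi(t)<\gamma$ and $\mathcal E<1$ for all $\beta\in(\beta_0,1)$. Then $\kappa=e^{-d\chi(t)+o(d)}=n^{-\mathcal E+o(1)}$.

Call a triple *misleading* if it is a triangle but does not consist of three siblings, or consists of three siblings but is not a triangle. A view that completes a triangle with $x,x'$ has inner product at least $y^*$ with $(x+x')/\|x+x'\|$. Considering triples with three, two and one distinct labels, the expected number of misleading triples is at most
$$
e^{o(d)}\Bigl(n^3e^{-d\phi(y_-)-d\phi(y^*)}+n^2e^{-d\phi(y^*)}+ne^{-d\chi(y_+)}\Bigr)\le ne^{-\gamma d}=o(n\kappa).
$$

**Step 3: Estimating $G$.** Let $Y_i$ count the confirmed partners of $i$. Let $Y_i^\circ\le B$ count the partners $j$ of $i$ such that $(i,j)$ is counted in $G$. A pair counted by exactly one of $Y_i$ and $Y_i^\circ$ consists of the first two positions of a misleading triple. Therefore $\mathbb E\sum_i|Y_i-Y_i^\circ|=o(n\kappa)$.

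The sum $\sum_iY_i^\circ$ has mean $\kappa G$. Objects contribute to it independently and boundedly, so its variance is $O(n\kappa)=o((n\kappa)^2)$. Sampling $\lceil\kappa^{-1}\log n\rceil$ positions estimates the average of $Y_i^\circ$ with mean squared error $O(\kappa^2/\log n)$. It follows that $n'\bar Y/\kappa=G+o(n)$ in probability.

**Step 4: Memory.** Given $x_i$, the other objects independently contain a partner of $i$, and the expected number that do is at most $ne^{-d\phi(t)+o(d)}=n^{o(1)}$. By Chernoff's bound, with probability $1-o(1)$ every position has at most $n^{o(1)}$ partners. The algorithm aborts if this bound is exceeded. We round views and the running sum as in Section A.4. The total memory is $n^{\mathcal E+o(1)}$ bits. ∎

### A.6 Proof of Theorem 4.9: lower bound

We sharpen the bounds on $U$ and $W$ from Section A.2, using one geometric lemma for each.

**Lemma A.2 (Small sets).** For large $n$ and all $f,g:\mathbb S^{d-1}\to[0,1]$,
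$$
\mathbb E[f(X_0)g(X_1)]\le C\bigl(\|f\|_1\|g\|_1\bigr)^{1/(1+r)}+n^{-2}.
$$

*Proof.* Let $G,G'$ be standard Gaussian vectors with coordinatewise correlation $r$. Gaussian hypercontractivity [18, Chapter 11] states that $\mathbb E[f(G)g(G')]\le\|f\|_{1+r}\|g\|_{1+r}$. We apply it to $f$ and $g$ viewed as functions of the direction. The right side is then at most $(\|f\|_1\|g\|_1)^{1/(1+r)}$.

Let $R,R'$ be independent copies of $\|G\|$. At inner product $y$, the directions of $G$ and $G'$ have density
$$
\tilde L(y)=e^{d\phi(r)}\,\mathbb E\exp\frac{2rRR'y-r^2(R^2+R'^2)}{2(1-r^2)}
$$
with respect to $\pi\otimes\pi$. Since $d-1\le(\mathbb ER)^2\le d$, Jensen's inequality gives
$$
\log\tilde L(y)\ge d\Bigl(\phi(r)+\frac{r(y-r)}{1-r^2}\Bigr)-O(1).
$$
The expression in parentheses is the tangent at $r$ to the concave function $\Lambda$. By Lemma A.1, $L\le C\tilde L$ on $\{y\le y_1\}$ for any fixed $y_1<1$. Choose $y_1>r$ with $\chi(y_1)>2\phi(t)$. The remaining pairs then have probability at most $n^{-2}$. ∎

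**Lemma A.3 (Local sparsity).** Let $0<u<v<1$ with $u^2>v^3$, and put $Z=e^{d\phi(v)}$. There are $c_0,K>0$, depending only on $u$ and $v$, such that the following holds for large $d$. Take at most $Z$ independent uniform points, and join two when their inner product is at least $u$. With probability at least $1-Z^{-10}$, every set of $j\le e^{c_0d}$ points spans at most $Kj$ edges.

*Proof.* Choose $v'\in(v,1)$ and an integer $D$ with $u>v'\sqrt{v'+1/D}$. Choose $\gamma>0$ such that caps at $v'$ have measure at most $Z^{-1-2\gamma}$, and put $Q=\lceil6/\gamma\rceil$. Except with probability $Z^{1-2\gamma Q}\le Z^{-11}$, no point has $Q$ others at inner product at least $v'$.

On this event, any $DQ$ points include $D$ whose pairwise inner products are below $v'$. The sum of these $D$ points has norm at most $D\sqrt{v'+1/D}$. Any common neighbor of them therefore lies in the cap at $v'$ around their normalized sum.

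A set violating the conclusion contains a subgraph of minimum degree greater than $K$, on $j$ vertices with $K<j\le e^{c_0d}$. In a random ordering of this subgraph, a given vertex has fewer than $DQ$ earlier neighbors with probability at most $DQ/K$. So in some ordering, at least $(1-DQ/K)j$ vertices lie in a cap at $v'$ determined by $D$ earlier vertices.

We take a union bound over the ordered vertices and these determining tuples, exposing the points in order. The probability of such a configuration is at most
$$
\sum_{K<j\le e^{c_0d}}Z^j\,(1+j^D)^j\,Z^{-(1+2\gamma)(1-DQ/K)j}.
$$
Choose $K\ge24/\gamma$ with $(1+2\gamma)(1-DQ/K)\ge1+\gamma$. Choose $c_0$ so that $1+e^{c_0dD}\le Z^{\gamma/2}$ for large $d$. The sum is then at most $\sum_{j>K}Z^{-\gamma j/2}\le Z^{-11}$. ∎

Now fix $\max(0,2r-1)<u<r<v<1$ with $u^2>v^3$, and take $c_0,K$ from Lemma A.3. Increase $\beta_0<1$ so that for all $\beta\in(\beta_0,1)$,
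$$
t<v,\qquad \chi(t)<\min\{\chi(u),c_0/2\},\qquad \mathcal E<\frac{1-r}{3+r}.
$$
Setting 2 of Lemma 4.4 gives a protocol with $M=n/18$, $b=3ps$ and $M(W+U)=\Omega(1)$. We may assume $b\le n^{\mathcal E}$, since otherwise we are done.

**Step 1: The term $U$ is negligible.** At a leaf $\omega$, each $\bar a_j^2$ takes values in $[0,1]$ and has integral at most $6J(\omega)/M$. Lemmas A.2 and 4.1 give $\mathbb E[\bar a_j^2\bar a_l^2]=O((b/M)^{2/(1+r)})$. By (2) and the bound on $\mathcal E$,
$$
MU=O\bigl(M\,(b/M)^{(3+r)/(2+2r)}\bigr)=o(1).
$$

**Step 2: Reducing $W$ to an edge count.** Given one sibling, the inner product with another falls outside $[u,t]$ with probability at most $n^{-\mathcal E+o(1)}$. Apply Lemma 4.2 to these pairs, and part 4 of Lemma A.1 to the rest. We obtain
$$
M\,\mathbb E[w_iw_j]\le n^{-\mathcal E+o(1)}\,(b+\Gamma),\tag{4}
$$
where
$$
\Gamma=M^2\,\mathbb E\iint_{\langle x,y\rangle\ge u}w_i(V,x)\,w_j(V,y)\,\pi(dx)\pi(dy).
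$$

Let $\Pi_i'$ be an independent copy of $\Pi_i$, and give the points of $\Pi_i+\Pi_i'$ independent uniform marks in $[0,1]$. For a leaf $\omega$, let $\Xi_i(\omega)$ consist of the points $x$ whose mark is at most
$$
\frac{w_i(\omega,x)}{1+\ell_i(\omega,x)}\le1 .
$$
Define $\Xi_j(\omega)$ in the same way. Given $V=\omega$, these two processes are independent, by the rectangle property, and have intensities $Mw_i(\omega,\cdot)\pi$ and $Mw_j(\omega,\cdot)\pi$.

Thus $\Gamma$ is the expected number of edges between $\Xi_i(V)$ and $\Xi_j(V)$ in the graph of Lemma A.3. Put $T(\omega)=|\Xi_i(\omega)|+|\Xi_j(\omega)|$. Lemma 4.1 gives $\mathbb ET(V)\le2b$.

**Step 3: There are $O(b)$ edges.** For a fixed leaf $\omega$, without conditioning on $V$, the variable $T(\omega)$ is Poisson with mean at most $4J(\omega)$. Hence
$$
\Pr[V=\omega,\ T(\omega)>y]\le\min\{e^{-J(\omega)},\,e^{7J(\omega)-y}\}\le e^{-y/8}.
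$$
There are at most $2^b$ leaves, and $b\le e^{c_0d/2+o(d)}$. So $\Pr[T(V)>e^{c_0d}]\le n^{-10}$ for large $n$.

The total number $N$ of points in $\Pi_i,\Pi_i',\Pi_j,\Pi_j'$ is Poisson with mean $4M$. Except with probability $e^{-\Omega(n)}$, we have $N\le n\le e^{d\phi(v)}$. Given $N$, the points are independent and uniform, so Lemma A.3 applies to them.

Outside an event of probability $O(n^{-10})$, the edge count is therefore at most $KT(V)$. On that event it is at most $N^2$, which contributes $o(1)$ to the expectation by Cauchy–Schwarz. We conclude that $\Gamma\le2Kb+o(1)$.

By (4), $MW\le b\,n^{-\mathcal E+o(1)}$. Step 1 and Lemma 4.4 give $MW=\Omega(1)$. Hence $3ps=b\ge n^{\mathcal E-o(1)}$. ∎
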